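# Equivariant Diffusion Operators by Counting Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph neural networks often update a node from its own feature and a sum pooled over a hyperedge. Wang et al. (2023) proved that this form represents every continuous permutation-equivariant operator on $[0,1]^K$ exactly, with a pooled vector of dimension $K-1$. The known arguments pool powers of the inputs and need Newton's identities to decode them. This work gives a simpler proof by pooling logarithms. The pooled vector then lists the logarithms of $K-1$ values of a monic polynomial of degree $K$, and the node's own feature supplies a root. These $K$ data determine the polynomial, and a standard compactness argument completes the proof. The same count shows that one softplus layer and one readout serve all hyperedge sizes up to $K$.

## 1 Introduction

Hypergraphs model relations among more than two entities, and diffusion is a basic way to learn from such relations. A diffusion step applies an operator to the features inside each hyperedge and returns one value to each member. When no member has a special role, the operator is permutation equivariant. The ED-HNN architecture of Wang et al. (2023) parameterizes such an operator as

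$$[\psi(Z)]_i=\rho\Big(z_i,\ \sum_{j=1}^K\phi(z_j)\Big),\qquad i=1,\dots,K. \tag{1}$$

This form is cheap to evaluate because all members share one sum. Their main theorem says that it also loses nothing: every continuous equivariant $\psi$ on $[0,1]^K$ satisfies Eq. 1 for some continuous encoder $\phi$ with $K-1$ coordinates and some continuous readout $\rho$.

The challenge in proving this is to show that so short a sum retains enough information. Following Deep Sets (Zaheer et al., 2017), previous proofs take $\phi(x)=(x,x^2,\dots,x^{K-1})$. They subtract the receiving node's contribution, convert the remaining power sums into elementary symmetric polynomials by Newton's identities, and so arrive at a polynomial whose roots are the other features.

In this work, we choose an encoder that gives a polynomial directly. We observe that

$$\sum_j\log(k+z_j)=\log\prod_j(k+z_j),$$

so sum pooling can evaluate $\prod_j(t+z_j)$ at $t=1,\dots,K-1$. Node $i$ also knows that this polynomial vanishes at $-z_i$. The algebraic part of the theorem thus reduces to the fact that two monic polynomials of degree $K$ that agree at $K$ points are equal.

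The proof gives the theorem at full strength. It covers every admissible dimension and inputs with repeated entries, and both $\phi$ and $\rho$ are continuous on their whole Euclidean domains. It is contained in Appendices A.1 and A.2. Encoding a set by polynomial values is an old idea, and the compactness step is standard; Sec. 3.4 credits both. Our contribution is to realize this encoding as a sum and to let the receiving node provide the last interpolation point.

## 2 Preliminaries: Equivariance and Two Textbook Facts

We write $[K]=\{1,\dots,K\}$ and regard $\mathbb R^0$ as a single point. For $Z=(z_1,\dots,z_K)$ and a permutation $\pi$ of $[K]$, let $Z^\pi=(z_{\pi(1)},\dots,z_{\pi(K)})$.

**Definition 1 (Permutation Equivariance).** A map $\psi:[0,1]^K\to\mathbb R^K$ is *permutation equivariant* if $[\psi(Z^\pi)]_i=[\psi(Z)]_{\pi(i)}$ for all $Z$, $\pi$ and $i$.

Besides the elementary properties of compact sets, we use two facts.

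- **Root bound.** A real polynomial of degree less than $m$ with at least $m$ distinct roots is the zero polynomial.
- **Tietze extension** (Munkres, 2000, Theorem 35.1). A continuous real function on a closed subset of $\mathbb R^m$ extends to a continuous real function on $\mathbb R^m$.

The second fact serves only to define $\rho$ at arguments that never occur in Eq. 1. Appendix B replaces it with an explicit formula.

## 3 Logarithmic Pooling and Exact Representation

In Sec. 3.1, we define the encoder and identify what a node can recover from the pooled vector. In Sec. 3.2, we build the readout and state the theorem. In Sec. 3.3, we adapt the argument to hyperedges of different sizes. In Sec. 3.4, we compare it with previous proofs.

### 3.1 Interpolation from Sum Pooling

Fix integers $K'\ge K\ge1$. Define a continuous encoder $\phi:\mathbb R\to\mathbb R^{K'-1}$ by

$$[\phi(x)]_k=\log(k+|x|),\qquad k=1,\dots,K'-1. \tag{2}$$

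The absolute value only makes $\phi$ well defined on all of $\mathbb R$. For $Z\in[0,1]^K$, put $P_Z(t)=\prod_{j=1}^K(t+z_j)$. The input to the readout at the first node is

$$E(Z):=\Big(z_1,\ \sum_{j=1}^K\phi(z_j)\Big)=\big(z_1,\ \log P_Z(1),\ \dots,\ \log P_Z(K'-1)\big). \tag{3}$$

Its first coordinate locates a root of $P_Z$, and each later coordinate gives a value of $P_Z$. This leads to the key observation (see Appendix A.1 for the proof).

**Proposition 1.** *If $Z,W\in[0,1]^K$ and $E(Z)=E(W)$, then $W=Z^\pi$ for a permutation $\pi$ with $\pi(1)=1$.*

### 3.2 Building the Readout

The first output of an equivariant map is unchanged by permutations that fix the first node. By Proposition 1, it is therefore a function of $E(Z)$. We take that function as the readout, and compactness of the cube makes it continuous. The result is Theorem 1 of Wang et al. (2023), which we prove in Appendix A.2.

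**Theorem 1.** *Let $K'\ge K\ge1$ be any integers. For a map $\psi:[0,1]^K\to\mathbb R^K$, the following are equivalent.*

1. *$\psi$ is continuous and permutation equivariant.*
2. *There are continuous maps $\phi:\mathbb R\to\mathbb R^{K'-1}$ and $\rho:\mathbb R^{K'}\to\mathbb R$ such that Eq. 1 holds for all $Z\in[0,1]^K$ and $i\in[K]$.*

*Moreover, $\phi$ can always be taken to be the encoder in Eq. 2, which does not depend on $\psi$.*

### 3.3 Advantages for Hyperedges of Irregular Sizes

Theorem 1 concerns one hyperedge size, whereas a network shares $\phi$ and $\rho$ among hyperedges of many sizes. Root counting handles this at no cost in dimension. We normalize the constant term of the polynomial instead of its leading coefficient, by using $\prod_j(1+te^{z_j})$. The encoder then becomes an ordinary softplus layer. The following extension, which is not needed for Theorem 1, is proved in Appendix A.3.

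**Proposition 2.** *Let $K'\ge K\ge1$, let $b_1,\dots,b_{K'-1}$ be distinct real numbers, and set $[\tilde\phi(x)]_k=\log(1+e^{x+b_k})$. For each $n\in[K]$, let $\psi_n:[0,1]^n\to\mathbb R^n$ be continuous and permutation equivariant. Then a single continuous $\rho:\mathbb R^{K'}\to\mathbb R$ satisfies*

$$[\psi_n(Z)]_i=\rho\Big(z_i,\ \sum_{j=1}^n\tilde\phi(z_j)\Big)\qquad\text{for all } n\in[K],\ Z\in[0,1]^n,\ i\in[n].$$

### 3.4 Related Works: Previous Proofs of Exact Representation

Zaheer et al. (2017) treated invariant functions by showing that power sums embed sorted tuples homeomorphically. Their proof uses Newton's identities and the continuous dependence of roots on coefficients. Wagstaff et al. (2019) determined the optimal dimension and allowed sets of varying size. Sannai et al. (2019) reduced an equivariant map to its first coordinate, as we also do, and obtained a representation whose sum omits the receiving node. Wang et al. (2023) reached the shared sum in Eq. 1 by combining such a reduction with the power-sum homeomorphism and a subtraction step. Wang et al. (2024) extended this approach to vector features.

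The topological part of these proofs is already known to have a shortcut. On a compact set, a continuous invariant function factors continuously through any continuous invariant map that separates orbits (Dym & Gortler, 2022, Proposition 1.3; see also Chen et al., 2022). Our continuity step is this argument, carried out directly on the cube. The shortest proof of Theorem 1 that we can assemble from the literature combines it with power sums, and appears in the middle column of Table 1.

**Table 1:** How three proofs of Theorem 1 accomplish each step.

| Step | Wang et al. (2023) | Power sums with compactness | This work |
|---|---|---|---|
| Use the node's own feature | Subtract $\phi(z_i)$ and pass to $K-1$ variables | Subtract $\phi(z_i)$ and pass to $K-1$ variables | It gives a root |
| Identify the polynomial | Newton's identities | Newton's identities | Root bound |
| Prove that $\rho$ is continuous | Continuity of roots | Compactness | Compactness |
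| Define $\rho$ on all of $\mathbb R^{K'}$ | Not discussed | Tietze | Tietze |

Relative to the middle column, the saving is in the algebra, which is the part that determines the dimension. One application of the root bound replaces the subtraction, the derivation of Newton's identities, and the induction that solves them for the coefficients.

Representing a set by evaluations of its characteristic polynomial is familiar from fingerprinting (Lipton, 1989) and set reconciliation (Minsky et al., 2003). In invariant learning, Balan et al. (2022) use the coefficients of such a polynomial as an embedding. Soelch et al. (2019) note that an aggregation conjugate to summation, as a product of positive numbers is, can be absorbed into $\phi$ and $\rho$. We do not know of an earlier proof of Theorem 1 by polynomial evaluation.

The closest result to Proposition 2 is due to Amir et al. (2023). For any analytic non-polynomial activation, they show that $2K+1$ generic neurons separate multisets of at most $K$ real numbers. Their theorem also covers vector features, and it relies on subanalytic geometry. Proposition 2 is specific to softplus and scalar features, but it holds for every choice of distinct biases and needs only $K-1$ neurons besides the node's own feature.

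## 4 Conclusion

This work proves the exact representation theorem for equivariant diffusion operators by counting the roots of one polynomial. Logarithmic pooling provides $K-1$ interpolation conditions and the receiving node provides one more, which explains the dimension in the theorem. Like the original result, ours concerns scalar features and asserts only continuity of the readout. It would be interesting to find an equally direct argument for vector features with a small pooled dimension.

## A Deferred Proofs

### A.1 Proof of Proposition 1

*Proof.* Both $P_Z$ and $P_W$ are monic of degree $K$, so their difference has degree less than $K$. By Eq. 3, we have $z_1=w_1$, and the difference vanishes at

$$-z_1,\ 1,\ 2,\ \dots,\ K'-1.$$

These $K'\ge K$ points are distinct because $-z_1\le0$. Hence $P_Z=P_W$.

The multiplicity of $-x$ as a root of $P_Z$ is the number of entries of $Z$ equal to $x$. So $Z$ and $W$ have the same entries with the same multiplicities. As $z_1=w_1$, the tuple $(w_2,\dots,w_K)$ is a rearrangement of $(z_2,\dots,z_K)$. ∎

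### A.2 Proof of Theorem 1

*Proof.* (Sufficiency, 2 ⇒ 1) The right side of Eq. 1 is continuous in $Z$. Replacing $Z$ by $Z^\pi$ preserves the sum and replaces $z_i$ by $z_{\pi(i)}$, so $\psi$ is equivariant.

(Necessity, 1 ⇒ 2) Take $\phi$ and $E$ from Eqs. 2 and 3, and let $f(Z)=[\psi(Z)]_1$.

1. If $E(Z)=E(W)$, Proposition 1 gives $W=Z^\pi$ with $\pi(1)=1$, so $f(W)=[\psi(Z)]_{\pi(1)}=f(Z)$. Thus $\rho(E(Z)):=f(Z)$ defines a function $\rho$ on the compact set $A=E([0,1]^K)$.

2. For every closed $C\subseteq\mathbb R$, the set $\rho^{-1}(C)=E(f^{-1}(C))$ is a continuous image of a compact set, hence closed. So $\rho$ is continuous on $A$. Extend it continuously to $\mathbb R^{K'}$ by Tietze's theorem.

3. Given $i\in[K]$, choose a permutation $\pi$ with $\pi(1)=i$. Then
$$[\psi(Z)]_i=f(Z^\pi)=\rho(E(Z^\pi))=\rho\Big(z_i,\ \sum_{j=1}^K\phi(z_j)\Big).\qquad∎$$

### A.3 Proof of Proposition 2

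*Proof.* Let $X$ be the disjoint union of the cubes $[0,1]^n$ for $n\in[K]$, which is compact. For $Z\in[0,1]^n$, define

$$f(Z)=[\psi_n(Z)]_1,\qquad \tilde E(Z)=\Big(z_1,\ \sum_{j=1}^n\tilde\phi(z_j)\Big),\qquad Q_Z(t)=\prod_{j=1}^n(1+te^{z_j}).$$

Both $f$ and $\tilde E$ are continuous on $X$, and the $k$-th pooled coordinate equals $\log Q_Z(e^{b_k})$.

Suppose that $Z,W\in X$ and $\tilde E(Z)=\tilde E(W)$. Then $Q_Z-Q_W$ has degree at most $K$ and vanishes at the $K'+1>K$ distinct points

$$-e^{-z_1},\ 0,\ e^{b_1},\ \dots,\ e^{b_{K'-1}}.$$

Hence $Q_Z=Q_W$. The roots of $Q_Z$, with multiplicity, are the numbers $-e^{-z_j}$, and $x\mapsto-e^{-x}$ is injective. So $Z$ and $W$ have the same length and the same entries with the same multiplicities. Since $z_1=w_1$, we get $W=Z^\pi$ with $\pi(1)=1$.

Steps 1–3 of Appendix A.2 now apply with $X$, $\tilde E$ and $\psi_n$ in place of $[0,1]^K$, $E$ and $\psi$. ∎

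## B An Explicit Readout

Step 2 of Appendix A.2 can be replaced by a formula, so that no extension theorem is used. The formula is a variant of the classical one of McShane (*Extension of range of functions*, Bull. Amer. Math. Soc. 40, 1934). With $f$ and $E$ as in that proof, define for $r\ge0$

$$\omega(r)=\max\big\{|f(Z)-f(W)|:\ Z,W\in[0,1]^K,\ \|E(Z)-E(W)\|\le r\big\}.$$

This function is bounded and nondecreasing. It tends to $0$ as $r\downarrow0$. Otherwise, a convergent subsequence of maximizing pairs would yield $Z,W$ with $E(Z)=E(W)$ and $f(Z)\ne f(W)$, contradicting Step 1.

Set $\Omega(0)=0$ and $\Omega(r)=\frac1r\int_r^{2r}\omega(s)\,ds$ for $r>0$. Then $\Omega$ is continuous on $(0,\infty)$. It satisfies $\omega(r)\le\Omega(r)\le\omega(2r)$, so it is continuous at $0$ as well. Define

$$\rho(y)=\min_{W\in[0,1]^K}\Big\{f(W)+\Omega\big(\|y-E(W)\|\big)\Big\},\qquad y\in\mathbb R^{K'}.$$

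This is the minimum of a jointly continuous function over a fixed compact set, so it is continuous in $y$. At $y=E(Z)$, every candidate is at least $f(W)+|f(Z)-f(W)|\ge f(Z)$, and the choice $W=Z$ attains $f(Z)$. Hence $\rho(E(Z))=f(Z)$, and Step 3 applies unchanged.
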